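\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Value of History with Exchangeable Signals:\\
A Speed Limit for Binary-Action Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{value of history} is what an agent gains from seeing her predecessors' actions on top of her own signal. \citet{ss-history} maximize it for two equally likely states and two actions, assuming conditionally independent signals. The best value for agent $n$ then falls short of the value of full information by order $(\log n)/n$. We require only that signals be exchangeable, and prove that the smallest shortfall, over information structures chosen for agent $n$, is $\exp(-\Theta(n\log n))$ under any equilibrium selection. The lower bound is a speed limit for binary-action social learning that holds for every exchangeable structure and every equilibrium. It is caused by incentives: agents who follow instructions can reach $\exp(-\Theta(n^2))$.

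We then turn to \emph{markets for history}. In every finite decision problem, there are exchangeable signals that are worthless on their own and an equilibrium in which learning is exponentially fast. With these signals and this equilibrium, a seller of history with discount factor $\delta$ collects all but an $O(1-\delta)$ share of the value of full information.
\end{abstract}

\section{Introduction}\label{sec:intro}

A record of past decisions is useful because the people who made them knew something. It is also redundant to the extent that its reader already knows the same thing. The \emph{value of history}, introduced by \citet{ss-history}, measures the balance between the two. It is the payoff of an agent who sees the record and a private signal, less her payoff from the signal alone.

This number matters to anyone who keeps or sells such a record. A platform rarely knows what its users privately observe, so it needs a bound that does not depend on their information. In the classical model with two equally likely states and two actions, Sato and Shimizu find the best such bound when signals are independent given the state. A signal that supports fast learning is then already valuable on its own. As a result, history is worth at most $70\%$ of the value of full information to the tenth agent.

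A platform that does not know its users' signals is also unlikely to know that they are conditionally independent. We keep the decision problem and assume only that signals are \emph{exchangeable} given the state, so that an agent's place in the queue has no bearing on what she observes. Some symmetry of this kind is needed to make the problem meaningful. Without it, one could reveal the state to the first agent and tell the others nothing.

A simple example shows what is at stake. Each agent sees a fair coin. In the high state the coins are independent, and in the low state everybody sees the same coin. One coin says nothing about the state. Yet the first agent is willing to act on hers, and anyone holding the opposite coin then knows that the state is high. With discount factor $0.9$, the discounted value of history is $82\%$ of the value of full information, against at most $52\%$ under conditional independence. We therefore ask: \emph{How valuable can history be when the correlation of signals is unrestricted, apart from exchangeability?} Behind this lies a basic question: \emph{How fast can rational agents learn from actions at all?}

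Theorem \ref{thm:value} shows that the largest value of history for agent $n$ falls short of the value of full information by
\[
\exp\bigl(-\Theta(n\log n)\bigr),
\]
whichever way equilibria are selected. We place the constant in the exponent between $1$ and $2$ and leave its exact value open. The construction is an elimination tournament among signals, each of which is independent of the state. For the tenth agent, it misses less than $0.01\%$ of the value of full information.

The harder half is the converse. It cannot come from the information contained in the signals, because two exchangeable signals may reveal the state although one reveals nothing. Theorem \ref{thm:limit} shows that, with two actions, the equilibrium error probabilities of agents $1$ and $n$ always satisfy
\[
e_n\ \geq\ \left(\frac{e_1}{10^5\,n^2}\right)^{n}.
\]
No assumption is made on likelihood ratios, and the inequality extends to arbitrary state spaces. The theorem also shows that a fixed information structure with $e_1>0$ never yields faster than exponential learning. The $n\log n$ limit is a consequence of rationality, since agents who obey a planner can reach a shortfall of $\exp(-\Theta(n^2))$ (Proposition \ref{prop:team}).

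Finally, we consider a monopolist who sells access to history. In the market of Sato and Shimizu, a seller who wants a useful record must leave buyers with useful signals, and she loses a share of order $\sqrt{1-\delta}$ of the value of full information. Theorem \ref{thm:general} removes this tradeoff in every finite decision problem: there are worthless exchangeable signals and an equilibrium in which learning is exponentially fast. The seller's minimal loss is then of order $1-\delta$. In the binary problem with sticky prices, Theorem \ref{thm:value} determines the order of the exponent of her loss from paying buyers.

\subsection{Related Literature}

The closest work is \citet{ss-history}. We take from it the decision problem, the value of history and both market models. Its proof uses \citet{ss-information} to compare equilibrium payoffs with those from observing past signals. As noted above, that comparison gives no nontrivial uniform bound for exchangeable signals.

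The model goes back to \citet{banerjee}, \citet{bhw} and \citet{smith}. The speed and efficiency of learning with two states and conditionally independent signals are studied by \citet{hann}, \citet{rosenberg} and \citet{bhj}. \citet{arieli} and \citet{kartik} allow richer state spaces and ask whether learning succeeds in the limit. Particular forms of dependence appear in \citet{liang}, \citet{huang} and \citet{awaya}, who study correlated sources, a source of unknown informativeness and Markov signals, respectively. We optimize over all exchangeable structures and bound the error of each agent.

For long-lived agents who receive repeated signals, \citet{harel}, \citet{hst} and \citet{brandl} bound the rate of learning in terms of the likelihood ratios of private signals. Like \citet{harel} and \citet{brandl}, we estimate the probability of a long run of wrong actions. Our bound depends on the signals only through the error of an isolated agent.

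That individually useless signals can be jointly revealing is familiar from secret sharing \citep{shamir} and from the theory of complementary signals \citep{borgers}. Here the signals must be combined through the actions of myopic agents. We also use three standard tools: the splitting of beliefs \citep{kg}, the improvement principle \citep{bf,acemoglu}, and tie-breaking by infection \citep{rubinstein,wy}.

On the market side, \citet{bbg} show how correlation across consumers affects the profit of a data intermediary. \citet{kuwahara} study the sale of information that leaks through buyers' actions, and \citet{kovalenko} study how a paywall selects the contributors to a record.

\section{Model}\label{sec:model}

The state $\omega\in\{L,H\}$ has a uniform prior, and we identify $L$ with $0$ and $H$ with $1$. Agents $i=1,2,\dots$ move in order and choose $a_i\in\{0,1\}$. Action $0$ pays $0$. Action $1$ pays $1/2$ in state $H$ and $-1/2$ in state $L$.

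An \emph{exchangeable information structure} $\pi$ works as follows. Nature draws an unobserved \emph{source} $z$ from a probability space $(Z,\rho)$. The source determines the state $\omega(z)$. Given $z$, the signals $s_1,s_2,\dots$ are independent draws from a distribution $\pi(\cdot\,|z)$ on a standard Borel space $S$.\footnote{By de Finetti's theorem, this covers every infinite sequence of signals that is exchangeable conditional on $\omega$. Conditional independence is the case $z=\omega$.} We call $\pi$ \emph{finite} if $Z$ and $S$ are finite.

Agent $i$ observes the history $h=(a_1,\dots,a_{i-1})$ and her signal $s$, and draws her action from $\sigma(h,s)$. Her expected payoff is $V_i(\pi,\sigma)$. The profile $\sigma$ is an \emph{equilibrium} if each agent's strategy maximizes her expected payoff. Equilibria exist, because best replies can be chosen one agent at a time. Let $V(\pi)$ be the highest payoff obtainable from one signal alone, and let $e_i=\Prob(a_i\neq\omega)$. Then $V_i=1/4-e_i/2$. Full information is worth $1/4$, and $V(\pi)=V_1(\pi,\sigma)$ in equilibrium.

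We write $|h|$ for the length of $h$, and $ha^j$ for $h$ followed by $j$ copies of $a$. A \emph{plan} is a function $f$ from histories to actions. Given $\sigma$ and $z$, let $\nu_z$ be the law of the plan obtained by drawing one signal $s$ from $\pi(\cdot\,|z)$ and then drawing $f(h)$ from $\sigma(h,s)$, independently for each $h$. Play proceeds as if each agent drew her own plan from $\nu_z$. Thus the probability $P_z(h)$ that play begins with $h$ satisfies
\begin{equation}\label{eq:transition}
P_z(ha)=P_z(h)\,\nu_z\{f:f(h)=a\}.
\end{equation}

\section{Value of History}\label{sec:main}

We use the definitions of \citet{ss-history}, but keep the equilibrium explicit.

\begin{definition}
The \emph{value of history for agent $i$} is $\V_i(\pi,\sigma)=V_i(\pi,\sigma)-V(\pi)$. For $\delta\in(0,1)$, the \emph{social value of history} is
\[
\V(\pi,\sigma)=(1-\delta)\sum_{i=1}^\infty\delta^{i-1}\V_i(\pi,\sigma).
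\]
\end{definition}

In equilibrium, $\V_i=(e_1-e_i)/2$. This is nondecreasing in $i$, since an agent can copy her predecessor.

\begin{definition}
The \emph{maximal values of history} for agent $n$, under the most and the least favorable equilibrium selection, are
\[
\overline{\V}_n=\sup_\pi\,\sup_\sigma\V_n(\pi,\sigma)
\qquad\text{and}\qquad
\underline{\V}_n=\sup_\pi\,\inf_\sigma\V_n(\pi,\sigma),
\]
where $\pi$ ranges over exchangeable structures and $\sigma$ over equilibria under $\pi$.
\end{definition}

For conditionally independent finite signals, \citet[Theorem 1, Proposition 1 and Corollary 1]{ss-history} show that the largest values of $\V_n$ and $\V$ are, respectively,
\begin{equation}\label{eq:ss}
\max_{\varepsilon\in[0,1]}\frac{\varepsilon-\varepsilon^n}{4}=\frac14-(1+o(1))\frac{\log n}{4n}
\qquad\text{and}\qquad
\frac{(1-\sqrt{1-\delta})^2}{4\delta}.
\end{equation}
Our main result is the counterpart of the first formula.

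\begin{theorem}\label{thm:value}
As $n\to\infty$,
\[
n^{-(2+o(1))n}\ \leq\ \frac14-\overline{\V}_n\ \leq\ \frac14-\underline{\V}_n\ \leq\ n^{-(1-o(1))n}.
\]
\end{theorem}

The first inequality follows from a general limit on the speed of learning.

\begin{theorem}\label{thm:limit}
Take any exchangeable information structure and any equilibrium with $e_1>0$. The prior on $\{L,H\}$ need not be uniform.
\begin{enumerate}
\item For every $n\geq1$, we have $e_n\geq\bigl(e_1/(10^5n^2)\bigr)^n$.
\item There is $c>0$ such that $e_n\geq c^n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:limit} also covers the standard binary-action model with an arbitrary state space. Suppose that $z$ itself is the state and that action $1$ pays $g(z)$ more than action $0$, with $0<\E|g|<\infty$. Reweight $\rho$ by $|g|/\E|g|$, and put $\omega(z)=H$ exactly when $g(z)>0$. Equilibria remain equilibria, and $e_n$ becomes agent $n$'s expected regret divided by $\E|g|$.

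The idea of the proof is as follows. Call a plan \emph{firm} at a history if it keeps its action however often that action is repeated. If a fraction $y$ of plans is firm and wrong, then with probability at least $y^n$ all remaining agents draw such plans, and agent $n$ errs. A very small $e_n$ therefore requires almost all mistaken plans to change their action upon seeing others agree with it. A rational agent does so only if agreement is, at least weakly, evidence against her action. We show by backward induction that such evidence is scarce: when $n^2y$ is small, the probability that anyone errs is only of order $ny$. Hence $y$ cannot be smaller than order $e_1/n^2$. The appendix gives the details.

We next describe the structure behind the last inequality of Theorem \ref{thm:value}. For $K\geq2$, let $\pi^K$ have signals $1,\dots,K$. In state $H$, signals are independent and uniform. In state $L$, one uniform draw $j$ is shown to everybody. The sources are thus $H$ and $(L,1),\dots,(L,K)$. Each signal is independent of the state, so $V(\pi^K)=0$.

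\begin{proposition}\label{prop:tournament}
Under $\pi^K$, there is an equilibrium $\sigma^K$ such that
\[
\V_n(\pi^K,\sigma^K)=\frac14\left(1-K^{-(n-K+1)}\right)\qquad\text{for all }n\geq K.
\]
\end{proposition}

\begin{proof}
Let $c(h)$ be one plus the last period in which action $1$ was taken, with $c(h)=1$ if there is no such period. Agent $t$ with signal $j$ behaves as follows.
\begin{itemize}
\item If $j=c(h)$, she chooses $0$.
\item If $j\leq t+1$ and $j\neq c(h)$, she chooses $1$.
\item If $j>t+1$, she chooses $0$ with probability $1/(t+1)$.
\end{itemize}
Note that $c(h)\leq t$. In state $H$, the probability of action $0$ in a period $t\leq K-1$ is therefore
\[
\frac1K\left(1+\frac{K-t-1}{t+1}\right)=\frac1{t+1}.
\]
Under $(L,j)$, action $0$ has this same probability in each period $t\leq j-2$. Action $1$ is taken in period $j-1$ if $j\geq2$, and action $0$ is taken from period $j$ on.

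An agent with signal $j$ initially regards $H$ and $(L,j)$ as equally likely. If $t\leq j-1$, her history has the same probability under both, so she is indifferent. If $t\geq j$ and $c(h)=j$, it is at least as likely under $(L,j)$, so $0$ is optimal. If $t\geq j$ and $c(h)\neq j$, it is impossible under $(L,j)$, so $1$ is optimal. Hence the profile is an equilibrium.

Agent $n\geq K$ never errs in state $L$. In state $H$, she errs exactly when agents $K,\dots,n$ all draw the signal $c(a_1,\dots,a_{K-1})$. Thus $e_n=K^{-(n-K+1)}/2$, while $e_1=1/2$.
\end{proof}

In this equilibrium, signal $t+1$ challenges the incumbent $c(h)$ in period $t$, and holders of the losing signal learn that the state is $H$. Signals that have not yet entered imitate the average behavior of those that have, which keeps their holders indifferent. After $K-1$ rounds, only one signal in $K$ is uninformed. Taking $K=\lceil n/\log n\rceil$ gives the shortfall $n^{-(1-o(1))n}$. In the appendix, we modify and perturb the construction so that a bound of this form holds in every equilibrium.

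Proposition \ref{prop:tournament} also shows that a fixed structure can attain an arbitrarily high exponential rate. By part 2 of Theorem \ref{thm:limit}, it cannot do better than exponential. The structure in Theorem \ref{thm:value} must therefore vary with $n$.

For the second agent, the coin example $\pi^2$ is exactly optimal. It doubles the maximum of $1/16$ in \eqref{eq:ss}.

\begin{proposition}\label{prop:two}
$\overline{\V}_2=1/8$.
\end{proposition}

\begin{proof}
Proposition \ref{prop:tournament} gives $\overline{\V}_2\geq1/8$. For the converse, code states and actions as $\pm1$. For a plan $f$, put
\[
X=f(\emptyset),\qquad Y=\frac{f(+1)-f(-1)}2,\qquad U=\frac{f(+1)+f(-1)}2,
\]
so that $|Y|+|U|=1$. Let bars denote means under $\nu_z$. Then $\E[a_2|z]=\bar U+\bar X\bar Y$. By the Cauchy--Schwarz inequality,
\[
\bigl|2\bar X\bar Y-\overline{XY}\bigr|
\leq|\bar X||\bar Y|+\sqrt{\operatorname{Var}(X|z)\operatorname{Var}(Y|z)}\leq1.
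\]
Hence $1-2e_2=\E[\omega a_2]\leq1/2+\E[\omega(U+XY/2)]$. The variable $U+XY/2$ lies in $[-1,1]$ and can be generated from one signal. So the last expectation is at most $1-2e_1$, and $e_1-e_2\leq1/4$.
\end{proof}

\begin{corollary}\label{cor:social}
Over exchangeable structures and their equilibria,
\[
\frac{\delta}{4(2-\delta)}=\V(\pi^2,\sigma^2)\ \leq\ \sup_{\pi,\sigma}\V(\pi,\sigma)\ \leq\ \frac{\delta(1+\delta)}8.
\]
In particular, $(\pi^2,\sigma^2)$ attains at least $8/9$ of the supremum for every $\delta$.
\end{corollary}

\begin{proof}
For the equality, sum $\V_i(\pi^2,\sigma^2)=(1-2^{1-i})/4$. For the upper bound, use $\V_1=0$, $\V_2\leq1/8$ and $\V_i\leq1/4$. The ratio of the two bounds is $2/((2-\delta)(1+\delta))\geq8/9$.
\end{proof}

The next result separates the role of incentives from the fact that each action carries only one bit.

\begin{proposition}\label{prop:team}
If $\pi$ ranges over exchangeable structures and $\sigma$ over all strategy profiles, then $1/4-\sup_{\pi,\sigma}\V_n(\pi,\sigma)=\exp(-\Theta(n^2))$.
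\end{proposition}

\begin{proof}
Let $k=\lfloor n/2\rfloor$ and $K=2^k$, and read the signals of $\pi^K$ as binary words of length $k$. Agent $i\leq k$ plays the $i$th letter of her word. Agent $i>k$ plays $0$ if and only if her word is $(a_1,\dots,a_k)$ and agents $k+1,\dots,i-1$ all played $0$. Then $e_n=2^{-k(n-k)}/2$ and $V(\pi^K)=0$.

Conversely, let $e$ be the smallest error probability attainable with one signal, so that $1/4-\V_n=(1/2-e+e_n)/2$. Let $x(f)\in\{0,1\}^n$ be the history that results if all $n$ agents use the same plan $f$. Its last letter is a guess based on one signal, so it is wrong with probability at least $e$. By \eqref{eq:transition}, $P_z(x)\geq\nu_z\{f:x(f)=x\}^n$. Summing over the $2^{n-1}$ words with a wrong last letter and applying Jensen's inequality gives $e_n\geq2^{-(n-1)^2}e^n$. The claim follows by considering $e\leq1/4$ and $e>1/4$ separately.
\end{proof}

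We close this section by showing that fast learning from worthless signals does not depend on the binary setting. Consider any finite state space $\Omega$, any prior, any finite action set $A$ and any payoff function $u$. Structures, equilibria and values are defined as before. Let $v=\max_a\E[u(a,\omega)]$ be the payoff without information, and let $W=\E[\max_au(a,\omega)]-v$ be the value of full information.

\begin{theorem}\label{thm:general}
In every finite decision problem, there are an exchangeable structure $\pi$ with countably many signals and an equilibrium $\sigma$ such that $V(\pi)=v$ and
\[
\V_i(\pi,\sigma)\ \geq\ W\left[1-2\Bigl(1-\frac1{4|\Omega|}\Bigr)^{i-1}\right]\qquad\text{for all }i.
\]
\end{theorem}

\section{Application: Markets for History}\label{sec:market}

\subsection{Set-Up}

We adopt the market of \citet[Section 4]{ss-history}. A monopolist records the actions of her customers and posts a price for the record in each period. Prices do not depend on the content of the record. Each buyer knows its length and decides whether to buy before he sees his signal.

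Nothing a buyer knows at that point is informative about the source, so his outside option is $V(\pi)$ even when signals are correlated. The seller charges buyer $i$ the price $\V_i(\pi,\sigma)$, and everybody buys. The discounted average surpluses of the seller and the buyers are
\[
\V_S(\pi,\sigma)=\V(\pi,\sigma)\qquad\text{and}\qquad\V_B(\pi,\sigma)=V(\pi).
\]
Suprema in this section are over exchangeable structures and their equilibria.

\subsection{Optimal Information Structures}

\begin{proposition}\label{prop:market}
\leavevmode
\begin{enumerate}
\item In every finite decision problem,
\[
(1-\delta)W\ \leq\ W-\sup_{\pi,\sigma}\V_S(\pi,\sigma)\ \leq\ 8|\Omega|(1-\delta)W.
\]
\item In the binary problem of Section \ref{sec:model}, take any structure and equilibrium that give the seller at least $\V_S(\pi^2,\sigma^2)$. Compared with the seller-optimal conditionally independent structure, the seller is strictly better off and buyers are strictly worse off. The sum $\V_S+\V_B$ is strictly larger if $\delta>2\sqrt2-2$.
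\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality of part 1 holds because $\V_1=0$ and $\V_i\leq W$. The second follows by summing the bound in Theorem \ref{thm:general}.

For part 2, put $r=\sqrt{1-\delta}$. By \citet[Proposition 2]{ss-history}, the seller-optimal conditionally independent signal is uninformative with probability $1/(1+r)$ and reveals the state otherwise. It gives
\[
4\V_S=\frac{1-r}{1+r}\qquad\text{and}\qquad4\V_B=\frac r{1+r}.
\]
For the pair in the statement, Corollary \ref{cor:social} and the inequality $\V_S\leq\delta(1/4-\V_B)$ give
\[
4\V_S\geq\frac{1-r^2}{1+r^2}\qquad\text{and}\qquad4\V_B\leq\frac{r^2}{1+r^2}.
\]
The first two comparisons follow from $r^2<r$. For the third, note that $\V_B\geq0$, and that $(1-r^2)/(1+r^2)>1/(1+r)$ exactly when $r<\sqrt2-1$.
\end{proof}

Thus the value of a single user's signal is a poor guide to the market power of a data seller. Under $\pi^2$, each buyer's signal is uninformative, and a patient seller can still earn almost the whole value of information.

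\subsection{Sticky Prices Model}

Return to the binary problem, and suppose that the price can be revised only in periods $1,t+1,2t+1,\dots$. As in \citet[Section 4.3]{ss-history}, the price in each block is the value of history for its first buyer. The seller's surplus is
\[
\V_S(\pi,\sigma|t)=(1-\delta^t)\sum_{k=0}^\infty\delta^{kt}\,\V_{kt+1}(\pi,\sigma).
\]
The first block is free, so this is at most $\delta^t/4$. Under conditional independence, \eqref{eq:ss} implies that the seller loses a share of order $(\log t)/t$ of this amount. With exchangeable signals, the tournament can be run during the free block.

\begin{proposition}\label{prop:sticky}
For fixed $\delta$, as $t\to\infty$,
\[
\sup_{\pi,\sigma}\V_S(\pi,\sigma|t)=\frac{\delta^t}4\Bigl(1-\exp\bigl(-\Theta(t\log t)\bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
We have $\V_1=0$ and $\V_{t+1}\leq\V_{kt+1}\leq1/4$ for $k\geq1$. Hence
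\[
(1-\delta^t)\Bigl(\frac14-\V_{t+1}\Bigr)\ \leq\ \frac14-\delta^{-t}\V_S(\pi,\sigma|t)\ \leq\ \frac14-\V_{t+1}.
\]
Take infima and apply Theorem \ref{thm:value}.
\end{proof}

\appendix
\section*{Appendix A: Omitted Proofs}

We begin with two lemmas for Theorem \ref{thm:limit}. Fix a structure and an equilibrium. For a history $h$, a state $a\in\{0,1\}$ and a measurable set $B$ of plans, define
\[
m_a(h,B)=\int_{\{\omega(z)=a\}}P_z(h)\,\nu_z(B)\,d\rho(z),\qquad m=m_0+m_1.
\]
We omit $B$ when it is the set of all plans. By \eqref{eq:transition}, $m_b(ha)=m_b(h,\{f:f(h)=a\})$.

Equilibrium enters only through the following fact:
\begin{equation}\label{eq:ic}
\text{if $f(h)=a$ for all $f\in B$, then }\ m_{1-a}(h,B)\leq m_a(h,B).
\end{equation}
To see this, let $\beta(s)$ be the probability that signal $s$ generates a plan in $B$. With $s$ denoting the signal of agent $|h|+1$,
\[
m_a(h,B)-m_{1-a}(h,B)=\E\bigl[\mathbf 1\{h\text{ occurs}\}\,\beta(s)\,\bigl(2\Prob(\omega=a|h,s)-1\bigr)\bigr].
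\]
If $\beta(s)>0$, then $a$ is played with positive probability at $(h,s)$. So the integrand is almost surely nonnegative. In particular, \eqref{eq:ic} gives $m(ha)\leq2m_a(ha)$.

Fix $n$. For $|h|\leq n$, let $k(h)=n-|h|$, and define
\begin{align*}
C_a(h)&=\{f:\ f(ha^j)=a\text{ for all }0\leq j<k(h)\},\\
D_a(h)&=\Prob(\omega=a,\ h\text{ occurs, and one of the agents }|h|+1,\dots,n\text{ errs}),\\
F(h)&=\Prob(h\text{ occurs and agent }n\text{ errs}).
\end{align*}
Thus $C_a(h)$ is the set of plans that are firm on $a$ at $h$. Let $D=D_0+D_1$.

\begin{lemma}\label{lem:basic}
Let $a\in\{0,1\}$, $y\in(0,1)$ and $k=k(h)$.
\begin{enumerate}
\item $m_a(h,C_a(h)^c)\leq2D_a(h)$.
\item If $k\geq1$, then $m_{1-a}(h,C_a(h))\leq y\,m_{1-a}(h)+y^{1-k}\,m_{1-a}(ha^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, fix $z$ with $\omega(z)=a$, and let $p_j=\nu_z\{f:f(ha^j)\neq a\}$ for $0\leq j<k$. The union bound gives $\nu_z(C_a(h)^c)\leq\min\{1,\sum_jp_j\}$. Given $z$ and $h$, the probability that one of the next $k$ agents errs is
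\[
1-\prod_j(1-p_j)\ \geq\ 1-\exp\Bigl(-\sum_jp_j\Bigr)\ \geq\ \frac12\min\Bigl\{1,\sum_jp_j\Bigr\}.
\]
Multiply by $P_z(h)$ and integrate.

For part 2, let $q=\nu_z(C_a(h))$. By \eqref{eq:transition}, $P_z(ha^k)\geq P_z(h)q^k$. Also $q\leq y+y^{1-k}q^k$, as one sees by considering $q\leq y$ and $q>y$. Multiply by $P_z(h)$ and integrate over $\{\omega(z)=1-a\}$.
\end{proof}

Now fix $0<y\leq1/(10^5n^2)$. We will prove by backward induction that, for all $|h|\leq n$,
\begin{equation}\label{eq:claim}
D(h)\ \leq\ 31ny\,m(h)+6y^{1-k(h)}F(h).
\end{equation}

\begin{lemma}\label{lem:key}
Suppose that \eqref{eq:claim} holds for all histories longer than $g$. Then, for $a\in\{0,1\}$,
\[
D_a(g)\ \leq\ \frac1{24}m_{1-a}(g)+ny\,m(g)+2y^{1-k(g)}F(g).
\]
\end{lemma}

\begin{proof}
By symmetry, take $a=1$. Let $k=k(g)$ and $\mu=m_0(g)$. The case $k=0$ is trivial. For $0\leq j<k$, put
\[
g_j=g1^j,\qquad x_j=g_j0,\qquad R_j=\{f:f(g_j)=0\}\setminus C_0(g_j),\qquad r_j=m_0(g_j,R_j).
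\]
No plan in $R_j$ belongs to $C_0(x_j)$. The Cauchy--Schwarz inequality, \eqref{eq:transition} and Lemma \ref{lem:basic}(1) therefore give
\[
r_j^2\ \leq\ \mu\int_{\{\omega(z)=0\}}P_z(g_j)\,\nu_z(R_j)^2\,d\rho\ \leq\ \mu\,m_0(x_j,R_j)\ \leq\ 2\mu D(x_j).
\]
The histories $x_j$ are mutually exclusive continuations of $g$. Hence $\sum_jF(x_j)\leq F(g)$ and, by \eqref{eq:ic}, $\sum_jm(x_j)\leq2\sum_jm_0(x_j)\leq2\mu$. Since $k(x_j)\leq k-1$, the hypothesis yields
\[
\sum_jD(x_j)\leq62ny\,\mu+6y^{2-k}F(g).
\]
Using Cauchy--Schwarz again, and then the inequality of arithmetic and geometric means,
\begin{align*}
\sum_jr_j&\leq\Bigl(2n\mu\sum_jD(x_j)\Bigr)^{1/2}\leq\frac\mu{48}+24n\sum_jD(x_j)\\
&\leq\Bigl(\frac1{48}+1488n^2y\Bigr)\mu+144ny\cdot y^{1-k}F(g)\ \leq\ \frac\mu{24}+y^{1-k}F(g).
\end{align*}
Finally, split $D_1(g)$ according to the time of the first error:
\[
D_1(g)=\sum_jm_1(x_j)=\sum_jm_1(g_j,R_j)+\sum_jm_1(g_j,C_0(g_j)).
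\]
By \eqref{eq:ic}, the first sum on the right is at most $\sum_jr_j$. By Lemma \ref{lem:basic}(2), the second is at most $ny\,m(g)+y^{1-k}\sum_jm_1(g_j0^{k-j})$. The histories $g_j0^{k-j}$ are distinct, have length $n$ and end in $0$. Hence $\sum_jm_1(g_j0^{k-j})\leq F(g)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Part 1.} Inequality \eqref{eq:claim} holds when $|h|=n$, because then $D(h)=0$. Take $h$ with $k=k(h)\geq1$, and assume \eqref{eq:claim} for all longer histories. Write $D(h)=E+D'$, where
\[
E=m_0(h1)+m_1(h0),\qquad D'=D_1(h1)+D_0(h0).
\]
Here $E$ is the probability of an error at $h$, and $D'$ is the probability of a correct action at $h$ followed by a later error. Lemma \ref{lem:key}, applied to $h1$ and $h0$, gives
\begin{equation}\label{eq:later}
D'\leq\frac E{24}+T,\qquad\text{where }T=ny\,m(h)+2y^{2-k}F(h).
\end{equation}

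To bound $E$, let $B=\{f:f(h)=1\}\setminus C_1(h)$. By \eqref{eq:ic},
\[
m_0(h1)=m_0(h,C_1(h))+m_0(h,B)\leq m_0(h,C_1(h))+m_1(h,B).
\]
For a given $z$, let $b=\nu_z(B)$ and $p=\nu_z\{f:f(h)=1\}$. Then $b\leq3pb+(1-p)/2$. Indeed, this is clear if $p\geq1/3$, and otherwise $b\leq p\leq(1-p)/2$. No plan in $B$ belongs to $C_1(h1)$. Integrating and using Lemma \ref{lem:basic}(1), we get
\[
m_1(h,B)\leq3m_1(h1,B)+\frac12m_1(h0)\leq6D_1(h1)+\frac12m_1(h0).
\]
Together with Lemma \ref{lem:basic}(2), this gives
\[
m_0(h1)\leq y\,m_0(h)+y^{1-k}m_0(h1^k)+6D_1(h1)+\frac12m_1(h0).
\]
Add the same inequality with $0$ and $1$ interchanged. With $\Phi=y\,m(h)+y^{1-k}F(h)$, we obtain
\[
E\leq\Phi+6D'+\frac E2\leq\Phi+6T+\frac{3E}4,
\]
where the second step uses \eqref{eq:later}. Hence $E\leq4\Phi+24T$, and
\[
D(h)\leq\frac{25}{24}E+T\leq5\Phi+26T\leq31ny\,m(h)+(5+52y)\,y^{1-k}F(h).
\]
As $52y\leq1$, this proves \eqref{eq:claim}.

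At the empty history, \eqref{eq:claim} gives $e_1\leq D(\emptyset)\leq31ny+6y^{1-n}e_n$. Choose $y=e_1/(10^5n^2)$. Then $31ny\leq e_1/2$, so $e_n\geq e_1y^{n-1}/12\geq y^n$.

\medskip
\emph{Part 2.} Suppose instead that $e_n^{1/n}\to0$. We now use the infinite horizon: let $C_a(h)$ be the set of plans with $f(ha^j)=a$ for all $j\geq0$. Then
\begin{equation}\label{eq:nofirm}
m_{1-a}(h,C_a(h))=0\qquad\text{for all $h$ and $a$}.
\end{equation}
Otherwise, the bound $e_{|h|+k}\geq\int_{\{\omega(z)=1-a\}}P_z(h)\,\nu_z(C_a(h))^k\,d\rho$ would contradict $e_n^{1/n}\to0$.

Let $N(h)$ be the set of plans in neither $C_0(h)$ nor $C_1(h)$, and let $Q_t=\sum_{|h|=t}m(h,N(h))$. By \eqref{eq:nofirm}, almost every plan that errs at $h$ belongs to $N(h)$, so $Q_0\geq e_1$. The proof of Lemma \ref{lem:basic}(1) applies with an infinite horizon and gives $Q_t\leq2\sum_{i>t}e_i$. It therefore suffices to show that $Q_{t+1}\geq3Q_t/8$, since $\sum_{i>t}e_i\geq(3/8)^te_1/2$ for all $t$ contradicts $e_n^{1/n}\to0$.

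Let $B=\{f:f(h)=a\}\cap C_{1-a}(ha)$. By \eqref{eq:transition} and \eqref{eq:nofirm},
\[
\int_{\{\omega(z)=a\}}P_z(h)\,\nu_z(B)^2\,d\rho\leq m_a(ha,B)=0.
\]
Thus $m_a(h,B)=0$, and \eqref{eq:ic} gives $m(h,B)=0$. A plan in $N(h)$ with $f(h)=a$ is not in $C_a(ha)$ either. So almost every such plan belongs to $N(ha)$.

Given $z$, let $w$ be the probability that the plan errs at $h$. Let $q$ be the probability that it is correct at $h$ and belongs to $N(h)$. We have shown that
\[
\sum_{a}m(ha,N(ha))\geq\int P_z(h)\bigl[(1-w)q+w^2\bigr]\,d\rho\geq\frac34\int P_z(h)\,q\,d\rho,
\]
where the last step uses $(1-w)q+w^2=q-q^2/4+(w-q/2)^2$. By \eqref{eq:ic}, the last integral is at least $m(h,N(h))/2$. Summing over $|h|=t$ gives $Q_{t+1}\geq3Q_t/8$.
\end{proof}

Two further lemmas deal with equilibrium selection. Call a plan \emph{coherent} if $f(h)\in\{f(h0),f(h1)\}$ wherever these values are defined. Call a pure profile $\sigma$ coherent if the plan $\sigma(\cdot,s)$ is coherent for every signal $s$.

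\begin{lemma}\label{lem:coherent}
For $2\leq K<n$, there are a finite structure and a coherent pure equilibrium with $e_1=1/2$ and $e_n\leq(2/K)^{n-K}/2$.
\end{lemma}

\begin{proof}
Start from $\pi^K$, and use the convention $a_0=1$. At a history $h=(a_1,\dots,a_{t-1})$, call a signal $j<t$ \emph{alive} if $a_j=1-a_{j-1}$ and $a_i=0$ for all $j<i<t$. If $\tau\geq0$ is the last index with $a_\tau=1$, only the signals $\tau$ and $\tau+1$ can be alive. Agent $t$ with signal $j$ behaves as follows.
\begin{itemize}
\item If $j<t$, she chooses $0$ if and only if $j$ is alive.
\item If $j=t$, she chooses $1-a_{t-1}$.
\item If $j>t$, she chooses $0$ with probability $J(h)/t$, where $J(h)$ is the number of signals in $\{1,\dots,t\}$ that choose $0$ at $h$.
\end{itemize}

In each period $t<j$, action $0$ has probability $J(h)/t$ under both $H$ and $(L,j)$. So an agent with signal $j$ is indifferent in periods $t\leq j$. In later periods, her history is at least as likely under $(L,j)$ if $j$ is alive, and impossible under $(L,j)$ otherwise. The profile is therefore an equilibrium, and $e_1=1/2$. Agent $n$ is correct in state $L$. In state $H$, she errs only if agents $K+1,\dots,n$ all draw signals that are alive. This gives the bound on $e_n$.

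It remains to purify the profile. Fix $j$. If $|h|\geq j-1$, signal $j$ prescribes the same pure action at $h$ and at $h0$, so coherence holds at $h$. If $|h|\leq j-2$, let $\alpha,\alpha_0,\alpha_1$ be the probabilities with which $j$ chooses $0$ at $h,h0,h1$. We claim that
\begin{equation}\label{eq:couple}
\alpha_0+\alpha_1-1\leq\alpha\leq\alpha_0+\alpha_1.
\end{equation}
If $|h|=j-2$, this holds because $\alpha_0=0$ and $\alpha_1=1$. If $|h|\leq j-3$, let $t=|h|+1$. We have $J(h0)=J(h)\leq t$ and $J(h1)\geq1$. Hence $\alpha_0\leq\alpha\leq(J(h)+1)/(t+1)\leq\alpha_0+\alpha_1$, which implies \eqref{eq:couple}.

Take subsets of $[0,1]$ of measures $\alpha_0$ and $\alpha_1$ with the least possible overlap. By \eqref{eq:couple}, some set of measure $\alpha$ contains their intersection and is contained in their union. Choosing action $0$ on these three sets defines a joint law of the actions at $h,h0,h1$ that has the right marginals and is coherent. Now draw the action at the empty history, and recursively draw the actions at $h0$ and $h1$ conditional on the action at $h$. This yields a finitely supported distribution over coherent plans.

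Append to each agent's signal $j$ an independent draw from this distribution, and let her follow that plan. Neither the law of play nor any belief about the state changes, so this is a coherent pure equilibrium.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $\sigma$ be a coherent pure equilibrium under a finite structure with a uniform prior on the state. For every $n$ and $\eta>0$, there is a finite structure with a uniform prior on the state such that, in every equilibrium, $e_1$ and $e_n$ are within $\eta$ of their values under $\sigma$.
\end{lemma}

\begin{proof}
We give each signal $s$ a depth $d(s)$ and a coherent plan $f_s$ on histories of length less than $d(s)$. An original signal has depth $n$ and plan $\sigma(\cdot,s)$. For each binary word $x$ with $0\leq|x|\leq n-1$, add a signal $[x]$ of depth $|x|$. At $h$, its plan chooses the letter of $x$ that follows the longest common prefix of $h$ and $x$. This plan is coherent, and it follows $x$ as long as the history does.

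For each $s$ with $d(s)\geq1$, choose nonzero numbers $\gamma(h,s)$, for $|h|<d(s)$, such that
\[
\gamma(h,s)>0\iff f_s(h)=1,
\]
and $\gamma(h,s)=\gamma(h0,s)+\gamma(h1,s)$ whenever $|h|<d(s)-1$. This can be done recursively. Indeed, a nonzero number can be split into two nonzero numbers with prescribed signs whenever at least one of those signs is its own, and coherence guarantees this.

Keep the original sources with their probabilities as weights. Let $\varepsilon,\lambda>0$ be small. For each $s$ with $d(s)\geq1$ and each word $x$ of length $d(s)-1$, add a source $(x,s)$ of weight $\lambda^{d(s)}|\gamma(x,s)|$. Its state is $H$ if $\gamma(x,s)>0$ and $L$ otherwise. It emits $s$ with probability $\varepsilon$ and $[x]$ with probability $1-\varepsilon$. If necessary, add one more source, emitting only a signal of its own, to equalize the weights of $H$ and $L$. The total added weight is $O(\lambda)$. Normalizing the weights gives the new structure.

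We claim that, in every equilibrium, each signal $s$ follows $f_s$ at every $h$ with $|h|<d(s)$. Argue by induction on $|h|$, and let $d=d(s)$. The agent's preference is determined by the weight of the event $(H,h,s)$ minus that of $(L,h,s)$. Three groups of sources contribute to this difference.
\begin{enumerate}
\item The original sources contribute only if $s$ is original. By induction, earlier agents follow $\sigma$ under these sources. So their contribution weakly favors $f_s(h)$.
\item Under a source $(x,s)$, the first $|h|$ agents all draw $[x]$ with probability at least $1-n\varepsilon$. By induction they then follow $x$, since $|h|\leq|x|$. These sources contribute $\lambda^d\varepsilon\,(\gamma(h,s)+O(\varepsilon))$ in total.
\item If $s=[x]$, the sources $(x,s')$ have $d(s')=d+1$ and contribute $O(\lambda^{d+1})$.
\end{enumerate}
The implied constants do not depend on $\varepsilon$, $\lambda$ or the equilibrium, and there are finitely many pairs $(h,s)$. Choose $\varepsilon$ small, and then $\lambda$ small relative to $\varepsilon$. The difference then has the strict sign of $\gamma(h,s)$, which proves the claim.

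With probability $1-O(\lambda)$ the source is original, and the first $n$ agents follow $\sigma$. Taking $\lambda$ small enough completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
In equilibrium, $1/4-\V_n=(1/2-e_1+e_n)/2$ and $e_1\leq1/2$. If $e_1\leq1/4$, this shortfall is at least $1/8$. Otherwise, Theorem \ref{thm:limit} shows that it is at least
\[
\tfrac12\,(4\cdot10^5n^2)^{-n}=n^{-(2+o(1))n}.
\]
This proves the first inequality. The second holds by definition.

For the third, let $n$ be large, and put $K=\lceil n/\log n\rceil$ and $\eta=(2/K)^{n-K}$. Lemmas \ref{lem:coherent} and \ref{lem:strict} give a structure under which every equilibrium has $e_1\geq1/2-\eta$ and $e_n\leq3\eta/2$. Hence $1/4-\underline{\V}_n\leq2\eta=n^{-(1-o(1))n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may assume that $|\Omega|\geq2$. Suppose first that two distinct actions $b_0$ and $b_1$ are optimal at the prior, which need not have full support. Let $\varepsilon=1/(4|\Omega|-2)$.

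\emph{Signals.} Independently of $\omega$, draw a finite word $x$ over $\{b_0,b_1\}$, giving each word probability $4^{-|x|}/2$. Then $\Prob(|x|\geq k)=2^{-k}$. The source is $(\omega,x)$. It emits each of the signals $(xb_0,\omega)$ and $(xb_1,\omega)$ with probability $\varepsilon$. If $x$ is nonempty, it emits each signal $(x,\ell)$ with $\ell\in\Omega\setminus\{\omega\}$ with probability $4\varepsilon$. If $x$ is empty, it emits a blank signal with the remaining probability $1-2\varepsilon$.

Consider a signal $(w,\ell)$, and let $w^-$ be $w$ without its last letter. In state $\ell$, this signal comes only from the source $(\ell,w^-)$. In a state $\omega\neq\ell$, it comes only from $(\omega,w)$. In both cases its probability given the state is $2\varepsilon\,4^{-|w|}$. The blank signal also has the same probability in every state. So a single signal is independent of the state, and $V(\pi)=v$.

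\emph{Equilibrium.} If an agent has signal $(w,\ell)$ and the history is a proper prefix of $w$, she plays the next letter of $w$. In all other cases she plays a best reply, chosen recursively. Under the source $(\omega,x)$, the first $|x|$ actions then spell out $x$. A proper prefix of $w$ therefore occurs with probability one under every source that emits $(w,\ell)$. At such a history the agent still holds the prior, so her prescribed action is optimal.

\emph{Learning.} Let $R_i=\E[\max_au(a,\omega)-u(a_i,\omega)]$, so that $R_1=W$ and $\V_i=W-R_i$. Agent $i\geq2$ could use the following rule. If her signal is $(w,\ell)$, with $|w|\leq i-1$, and the history does not begin with $w$, she takes the best action for state $\ell$. Otherwise she copies her predecessor.

In the first case, all sources $(\omega,w)$ are excluded, so the state is indeed $\ell$. Given any source $(\omega,x)$ with $|x|\leq i-2$ and any history, the first case has probability at least $\varepsilon$, because the history cannot begin with both $xb_0$ and $xb_1$. On the event $|x|\geq i-1$, the predecessor's action is a letter of $x$. It is independent of the state and optimal at the prior, so its conditional expected regret is $W$. The equilibrium strategy does at least as well as this rule. Hence
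\[
R_i\leq(1-\varepsilon)R_{i-1}+\varepsilon\,2^{1-i}W.
\]
Since $\varepsilon\leq1/3$, induction gives $R_i\leq W\,[\,2(1-\varepsilon)^{i-1}-2^{1-i}\,]$. As $\varepsilon\geq1/(4|\Omega|)$, the stated bound follows.

\emph{General priors.} Let $a$ be optimal at the prior, and let $P$ be the polytope of beliefs at which $a$ is optimal. Each vertex of $P$ is either a point mass or a belief at which a second action is optimal. Otherwise, a neighborhood of it in the simplex would lie in $P$, and it would not be extreme.

Write the prior as a convex combination $\sum_q\lambda_qq$ of vertices of $P$. Draw $q$ with probability $\lambda_q$, draw $\omega$ from $q$, and include $q$ in the source and in every signal. If $q$ is not a point mass, apply the construction above with prior $q$. After one signal an agent's belief is $q\in P$, so $V(\pi)=v$. Let $W_q$ be the value of full information at $q$. Since $a$ is optimal at every $q$, we have $\sum_q\lambda_qW_q=W$. Averaging the regret bounds over $q$ completes the proof.
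\end{proof}

\end{document}
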